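\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kb}{\bar K}
\newcommand{\Rb}{\bar R}
\newcommand{\est}{\hat\theta}
\newcommand{\Ot}{\widetilde O}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Regret Exponent of the\\ Greedy Self-Tuning Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy self-tuning regulator controls an unknown single-input single-output linear plant by recomputing the least-squares estimate in every round and applying the linear-quadratic controller of that estimate. It is commonly expected to lock onto a suboptimal controller. We determine its regret, up to logarithmic factors, for almost every plant of every order. For order two and higher, with a guard against pole-zero cancellation that acts in only finitely many rounds, it almost surely identifies the plant and has regret $\Ot(T^{2/3})$. The exponent is exact: the regret reaches order $T^{2/3}$ infinitely often, and falls back to order $\sqrt T$ infinitely often. For first-order plants, the regret is linear with probability one.
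\end{abstract}

\section{Introduction}

The basic model of stochastic adaptive control is the plant of order $n$,
\begin{equation}\label{eq:plant}
y_{t+1}=a_1y_t+\dots+a_ny_{t-n+1}+b_1u_t+\dots+b_nu_{t-n+1}+w_t ,
\end{equation}
with a scalar output $y_t$, a scalar input $u_t$, Gaussian noise $w_t$ and unknown coefficients. The basic algorithm is the self-tuning regulator \citep{kalman,astrom}. It estimates the coefficients by least squares and, in each round, plays the input that would be optimal if the estimate were correct.

Does this greedy rule learn to control the plant? When only the output is penalized, there is a well-developed positive theory \citep{guochen,guo}. When the input is penalized too, there is an obstruction. A fixed controller reveals only the closed loop, and a continuum of wrong models predict the closed loop correctly under their own optimal controllers \citep{lin,polderman}. The usual conclusion is that greedy control ``generally leads to a strictly suboptimal performance'' \citep{campi}. Modern algorithms therefore explore on purpose, and reach $\Ot(\sqrt T)$ regret. \citet{cassel} showed that partial knowledge of the dynamics can remove the obstruction, and that greedy play then has polylogarithmic regret. This leaves the question of what greedy play achieves when nothing is known.

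In this paper we answer that question for the plant \eqref{eq:plant}. The usual conclusion is correct for $n=1$, where the regulator fails with probability one. For every $n\ge2$, the regulator is excited by its own estimation noise and learns the optimal controller, with regret $\Ot(T^{2/3})$.

We also prove that the exponent $2/3$ cannot be improved. The lower bound holds for almost every plant and on almost every trajectory. Moreover, the regret has no single growth rate: its exponent oscillates forever between $1/2$ and $2/3$.

\subsection{Setup: Self-Tuning LQ Control}

The noise terms are i.i.d.\ $\mathcal N(0,1)$; other variances are handled by rescaling. The cost is $c_t=y_t^2+ru_t^2$ with a known $r>0$. Let $d=2n-1$ and
\[
x_t=(y_t,\dots,y_{t-n+1},u_{t-1},\dots,u_{t-n+1})\in\R^d,\qquad z_t=(x_t,u_t),\qquad x_1=0 .
\]
We write a plant as $\theta=(\phi,b)\in\R^{2n}$, where $\phi=(a_1,\dots,a_n,b_2,\dots,b_n)$ and $b=b_1$. The true plant is $\theta_\star$, so $y_{t+1}=\theta_\star^Tz_t+w_t$.

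A plant is \emph{stabilizable} if the polynomials $s^n-\sum_ia_is^{n-i}$ and $\sum_ib_is^{n-i}$ have no common root with $|s|\ge1$. Its optimal policy is then a linear feedback $u_t=\K(\theta)^Tx_t$. Let $\Gamma(\theta)$ be the stationary covariance of $x_t$ under this policy. We call $\theta$ \emph{regular} if it is stabilizable and $\Gamma(\theta)\succ0$. In transfer-function terms, the second condition says that the optimal controller has no pole-zero cancellation. Almost every plant is regular.

Let $K_\star=\K(\theta_\star)$ and let $J_\star$ be the optimal average cost. The \emph{regret} and the \emph{pseudo-regret} are
\[
R_T=\sum_{t=1}^T(c_t-J_\star),\qquad \Rb_T=H_\star\sum_{t=1}^T(u_t-K_\star^Tx_t)^2 ,
\]
where $H_\star\ge r$ is defined in Section~\ref{sec:lq}. In our theorems the two differ by a noise term of size $\Ot(\sqrt T)$.

Fix any initial guess $\theta_0\in\R^{2n}$ and any $\lambda>0$. The least-squares estimate is
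\begin{equation}\label{eq:ls}
\est_t=(\hat\phi_t,\hat b_t)=\arg\min_\theta\Big\{\sum_{s<t}(y_{s+1}-\theta^Tz_s)^2+\lambda\|\theta-\theta_0\|^2\Big\}.
\end{equation}
Round $t$ is \emph{greedy} if $\est_t$ is stabilizable and $u_t=K_t^Tx_t$, where $K_t=\K(\est_t)$. Algorithm~\ref{alg} in Section~\ref{sec:alg} plays greedily unless the estimate comes too close to a pole-zero cancellation. It needs no stabilizing controller and no bound on the plant.

We write $f_t\lesssim g_t$ if $f_t\le g_t\log^ct$ for all large $t$, and $f_t=\Ot(g_t)$ if $\|f_t\|\lesssim g_t$. The exponent $c$ is an absolute constant that may change from line to line. The threshold on $t$, and the constants in $O(\cdot)$, may depend on the plant and the trajectory. ``Almost every plant'' refers to Lebesgue measure.

\subsection{Main results}

Our first result shows that the regulator learns whenever the order is at least two.

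\begin{theorem}\label{thm:upper}
Let $n\ge2$. For almost every plant, with probability one, Algorithm~\ref{alg} is greedy in all but finitely many rounds, and
\[
\|\est_T-\theta_\star\|=\Ot(T^{-1/6}),\qquad R_T=\Ot(T^{2/3}).
\]
\end{theorem}

The second result shows that this regret bound is attained.

\begin{theorem}\label{thm:lower}
Let $n\ge2$. For almost every plant, with probability one, Algorithm~\ref{alg} has $R_T\ge T^{2/3}/\log^cT$ for infinitely many $T$, and $|R_T|\le\sqrt T\log^cT$ for infinitely many $T$. Moreover,
\[
\liminf_{T\to\infty}\frac{\log\Rb_T}{\log T}=\frac12,\qquad \limsup_{T\to\infty}\frac{\log\Rb_T}{\log T}=\frac23 .
\]
\end{theorem}

Last, the condition on the order is necessary.

\begin{theorem}\label{thm:first}
Let $n=1$. For almost every plant, with probability one, Algorithm~\ref{alg} has $\liminf_TR_T/T>0$.
\end{theorem}

\subsection{Discussion}

\paragraph{Where the exponent comes from.}
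The following picture is informal, but the proofs follow it. Let $1/S$ be the variance of $\hat b_t$ around time $T$. The regret is then about $T/S$ or more. Information about $b$ arrives only through the deviation $D_t$ of the gain from its running average, and $\hat b_t$ behaves like a martingale with steps of size $\|D_t\|/S$. It therefore slows down wherever $D_t$ is small.

Estimation noise moves the gain by $T^{-1/2}$ in several directions, and the scalar $\hat b_t$ can compensate for only one of them. So $\hat b_t$ cannot stop. It lingers in a strip of width $T^{-1/2}$, where $T$ steps use up a variance of $1/S^2$. A martingale of total variance $1/S$ can spend about $T^{-1/2}S^{-1/2}$ of it in such a strip. The estimate is thus trapped until $T\approx S^3$, which gives regret $T^{2/3}$. For $n=1$ the gain has only one direction, and the trap becomes permanent.

\paragraph{The role of the guard.}
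We prove the three theorems for \emph{any} algorithm, on the event
\[
\G=\{\text{all but finitely many rounds are greedy, and $\est_t$ converges to a regular limit}\}.
\]
The guard serves only to give $\G$ probability one. Theorem~\ref{thm:first} shows that it does not by itself cause learning.

Consider the unguarded regulator, which is greedy whenever $\est_t$ is stabilizable. For almost every plant its pseudo-regret is linear outside $\G$, by Lemmas~\ref{lem:bayes} and~\ref{lem:necessity}. Hence our lower bounds on $\Rb_T$ hold for it unconditionally. The upper bound holds for it on $\G$. If $\theta_0$ is regular and $\theta_\star\sim\mathcal N(\theta_0,\lambda^{-1}I)$, Doob's inequality shows that $\G$ has probability $1-O(1/\lambda)$. We do not know whether this probability is one.

Our bounds are asymptotic and exclude a null set of plants. We have not optimized the logarithmic factors.

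\subsection{Related work}

The closed-loop identification problem goes back to \citet{borkar}. For quadratic costs, \citet{lin} argued that self-tuning can fail, and \citet{polderman} showed that optimality generally requires identifying the true parameter. Lemma~\ref{lem:necessity} is a version of the latter fact. \citet{kumar} proved that the least-squares estimates of a self-tuning regulator converge for almost every plant, using the Bayesian argument of \citet{sternby}; we use the same device. These works describe the possible limits of the estimates. Our results decide whether a wrong limit is actually reached. Incomplete learning by greedy least squares is also known in static problems \citep{lairobbins,denboer}.

For state feedback, $\Ot(\sqrt T)$ regret is achieved by optimism, randomization or injected noise \citep{abbasi,faradonbeh,mania}, and is optimal \citep{simchowitz,cassel}. \citet{lale} treat input-output models under stability and excitation assumptions. Greedy play has polylogarithmic regret when prior knowledge or a singular input penalty makes the optimal controller identifiable in closed loop \citep{faradonbeh,cassel,jedra,vignola}. \citet{liu} shows that this property separates logarithmic from square-root local minimax regret. It fails in our setting. We are not aware of an earlier result that identifies the exponent $2/3$, or the oscillation, for a greedy regulator.

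\section{Preliminaries}

The lemmas of this section are proved in Appendix~\ref{app:tech}.

\subsection{Linear Quadratic Control}\label{sec:lq}

Let $e_1,\dots,e_d$ be the standard basis, with $e_{n+1}=0$ if $n=1$. Let $F$ be the matrix that shifts the stored outputs and inputs by one step and discards the oldest ones, so $Fe_n=Fe_d=0$. Then
\[
x_{t+1}=Ax_t+Bu_t+e_1w_t,\qquad A=F+e_1\phi^T,\qquad B=be_1+e_{n+1}.
\]
The pair $(A,e_1^T)$ is detectable. So for stabilizable $\theta$ the Riccati equation has a stabilizing solution $P\succeq0$. With $K=\K(\theta)$, $H=r+B^TPB$ and the stable matrix $M=A+BK^T$,
\begin{equation}\label{eq:riccati}
K=-A^TPB/H,\quad rK+M^TPB=0,\quad P=e_1e_1^T+rKK^T+M^TPM,\quad \Gamma=M\Gamma M^T+e_1e_1^T .
\end{equation}
By the implicit function theorem, all these quantities are analytic on the open set of stabilizable plants. We put $H_\star=H(\theta_\star)$.

Moving $\theta$ in the direction $(-K,1)$ does not change the closed loop under $K$. Let
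\[
v(\theta)=d\K(\theta)\,(-K,1)\in\R^d
\]
be the derivative of the optimal gain in this direction. The same derivative underlies the lower bound of \citet{simchowitz}. For $p,q\in\R^d$ put $p\wedge q=p_nq_d-p_dq_n$. Finally, let $\mathrm{Res}(\theta)$ be the resultant of the two plant polynomials, and define the margin
\[
\mu(\theta)=|\mathrm{Res}(\theta)|\cdot\min\{1,\det\Gamma(\theta)\},
\]
with $\mu(\theta)=0$ when $\mathrm{Res}(\theta)=0$.

\begin{lemma}\label{lem:lq}
\begin{enumerate}[nosep,label=(\roman*)]
\item The margin $\mu$ is continuous, positive almost everywhere, and positive only at regular plants.
\item If $\theta$ is stabilizable and $a_n\ne0$, then the $n$th coordinate of $v(\theta)$ is nonzero.
\item If $n\ge2$ and $\theta$ is stabilizable, then $\phi\wedge\K(\theta)=0$.
\item If $n\ge2$ and $\theta$ is regular, then $v(\theta)\ne0$ and the linear form $p\mapsto p\wedge\K(\theta)$ is nonzero.
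\end{enumerate}
\end{lemma}

\subsection{Least-squares estimation}

From now on we draw $\theta_\star\sim\mathcal N(\theta_0,\lambda^{-1}I)$, independently of the noise. By Fubini's theorem, an almost sure statement under this law holds almost surely for almost every plant. In particular, we may assume that $\mu(\theta_\star)>0$ and that the true $a_n$ is nonzero. Let $\F_t=\sigma(y_1,\dots,y_t)$. An algorithm is any rule with $\F_t$-measurable inputs $u_t$. Put
\[
V_t=\lambda I+\sum_{s<t}z_sz_s^T,\qquad \rho_t=(1+z_t^TV_t^{-1}z_t)^{1/2},\qquad g_t=V_t^{-1}z_t/\rho_t .
\]

\begin{lemma}[\citealp{sternby,kumar}]\label{lem:bayes}
For any algorithm, the law of $\theta_\star$ given $\F_t$ is $\mathcal N(\est_t,V_t^{-1})$, and
\[
y_{t+1}=\est_t^Tz_t+\rho_t\xi_{t+1},\qquad \est_{t+1}=\est_t+g_t\xi_{t+1},\qquad V_{t+1}^{-1}=V_t^{-1}-g_tg_t^T,
\]
where $\xi_{t+1}\sim\mathcal N(0,1)$ is independent of $\F_t$. Almost surely $\est_t\to\est_\infty$, $V_t^{-1}\to\Sigma$ and $\sum_t\|\Sigma z_t\|^2<\infty$. The law of $\theta_\star$ given $\F_\infty$ is $\mathcal N(\est_\infty,\Sigma)$.
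\end{lemma}

We isolate the poorly excited direction by regressing the input on the state. Define
\begin{gather*}
X_t=\lambda I+\sum_{s<t}x_sx_s^T,\qquad \Kb_t=X_t^{-1}\sum_{s<t}x_su_s,\qquad S_t=\lambda+\sum_{s<t}u_s^2-\Kb_t^TX_t\Kb_t\ \ge\lambda,\\
m_t=\hat\phi_t+\hat b_t\Kb_t,\qquad \nu_t=u_t-\Kb_t^Tx_t,\qquad \beta_t=\frac{\nu_t}{S_t\rho_t},\qquad h_t=X_{t+1}^{-1}x_t,\qquad N_t=\sum_{s\le t}\frac1{S_s}.
\end{gather*}
Here $\Kb_t$ is the running average of the gains. By the normal equations, $m_t$ is the ridge regression of $y_{s+1}$ on $x_s$ alone. For any $\theta=(\phi,b)$ we have $\theta^TV_t\theta=\|\phi+b\Kb_t\|_{X_t}^2+S_tb^2$. Hence, given $\F_t$, the coefficient $b_\star$ has variance $1/S_t$ and is independent of $\phi_\star+b_\star\Kb_t$. Block inversion and the rank-one update formulas give
\begin{gather}
\Kb_{t+1}-\Kb_t=h_t\nu_t,\qquad m_{t+1}-m_t=h_t(\hat b_t\nu_t+\rho_t\xi_{t+1}),\label{eq:slow}\\
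g_t=\beta_t(-\Kb_t,1)+(X_t^{-1}x_t/\rho_t,0),\qquad \hat b_{t+1}-\hat b_t=\beta_t\xi_{t+1},\label{eq:fast}\\
\beta_t^2=\frac1{S_t}-\frac1{S_{t+1}},\qquad S_{t+1}-S_t=\frac{\nu_t^2}{1+x_t^TX_t^{-1}x_t}.\label{eq:info}
\end{gather}
Evaluating the quadratic form $V_T$ at $(-K_\star,1)$ gives
\begin{equation}\label{eq:pyth}
S_T+\|\Kb_T-K_\star\|_{X_T}^2=\lambda(1+\|K_\star\|^2)+\Rb_{T-1}/H_\star .
\end{equation}
Let $D_t=K_t-\Kb_t$ and $\Phi(m,k,b)=\K(m-bk,b)-k$. During greedy play,
\begin{equation}\label{eq:greedy}
\nu_t=D_t^Tx_t,\qquad D_t=\Phi(m_t,\Kb_t,\hat b_t),\qquad X_{t+1}D_{t+1}-X_tD_t=X_{t+1}(K_{t+1}-K_t).
\end{equation}

\subsection{Martingale estimates}

The upper bound rests on a discrete form of Tanaka's local time estimate. It limits the variance that a martingale can spend in a narrow strip.

\begin{lemma}[Occupation]\label{lem:occ}
Let $Y_t$ and $f_t$ be adapted, with $Y_{t+1}-Y_t=f_t\xi_{t+1}$. Almost surely on $\{\sum_tf_t^2<\infty\}$, uniformly over intervals $I\subseteq[1,2T]$, centers $y\in\R$ and widths $\varepsilon\ge1/T$,
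\[
\sum_{t\in I}f_t^2\,\one\{|Y_t-y|\le\varepsilon,\ |f_t|\le\varepsilon\}\lesssim\varepsilon\Big(T^{-2}+\sum_{t\in I}f_t^2\Big)^{1/2}.
\]
\end{lemma}

The lower bounds use the following consequence of the theorem of \citet{robbins}.

\begin{lemma}[Comparison]\label{lem:comp}
Let $Y_t,\widetilde Y_t,p_t\ge0$ be adapted, and let $Q_t=2+\sum_{s<t}p_s$. Almost surely on the event that
\[
Y_{t+1}\le\widetilde Y_{t+1}\quad\text{and}\quad\E[\widetilde Y_{t+1}\mid\F_t]\le Y_t+p_t\qquad\text{for all large }t,
\]
we have $Y_t=O(Q_t\log^2Q_t)$.
\end{lemma}

Some arguments below choose a coordinate, a rational constant or a local chart according to the random limit $\est_\infty$. Each such choice comes from a fixed countable family. We apply the martingale estimates to every member of the family, setting coefficients to zero in rounds where they are undefined. These choices therefore do not affect adaptedness.

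\section{Proofs and Algorithm}

This section gives the algorithm and derives the three theorems. The supporting lemmas not proved here are proved in Appendices~\ref{app:good} and~\ref{app:lower}.

\subsection{The Algorithm and the Good Event}\label{sec:alg}

Algorithm~\ref{alg} is greedy as long as the margin of the estimate is above a threshold. Otherwise it applies a single impulse and halves the threshold.

\begin{algorithm}[ht]
\caption{Greedy self-tuning regulator}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} initial guess $\theta_0$, regularization $\lambda>0$. \textbf{initialize:} $j\gets0$.
\For{each round $t$ that is not part of a test already in progress}
\State compute $\est_t$ by \eqref{eq:ls}.
\If{$\mu(\est_t)\ge2^{-j}$}
\State \textbf{play} $u_t=\K(\est_t)^Tx_t$.
\Else \Comment{guard}
\State set $j\gets j+1$ and run a test: \textbf{play} $2n$ zeros, then $1$, then $n-1$ zeros.
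\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:guard}
Under Algorithm~\ref{alg}, the event $\G$ has probability one.
\end{lemma}

From here on the algorithm is arbitrary. On $\G$ we write $K_\infty,M,\Gamma,v$ for the values of $\K,M,\Gamma,v$ at $\est_\infty$. For an interval of rounds $I$, let $I^+$ be $I$ together with the next round, and put
\[
\nu_I=\max_{t\in I}|\nu_t|,\qquad \delta_I=\max_{t\in I^+}\|\est_t-\est_\infty\| .
\]
The next lemma does not assume that the limit $\est_\infty$ is correct.

\begin{lemma}\label{lem:good}
Let $n\ge1$. Almost surely on $\G$:
\begin{enumerate}[nosep,label=(\roman*)]
\item $x_{t+1}=Mx_t+e_1\xi_{t+1}+o(\|x_t\|)$, $\|x_t\|=O(\sqrt{\log t})$ and $\rho_t\lesssim1$.
\item Uniformly over intervals $I\subseteq[T/2,2T]$,
\[
\Big\|\sum_{t\in I}x_tx_t^T-|I|\,\Gamma\Big\|\le\Ot(\sqrt{|I|})+O(\delta_I|I|).
\]
Also $X_t/t\to\Gamma$, $\Kb_t\to K_\infty$, $D_t\to0$ and $S_t=o(t)$.
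\item $\|D_{t+1}-D_t\|\lesssim|\nu_t|/S_t+1/t$. There is an integer $L=\lceil\log^cT\rceil$ such that every interval $I\subseteq[T/2,2T]$ with $L\le|I|\le2L$ satisfies, for large $T$,
\[
\tfrac12|I|\,\Gamma\preceq\sum_{t\in I}x_tx_t^T\preceq2|I|\,\Gamma,\qquad \max_{t\in I^+}\|D_t\|\lesssim\nu_I+1/T .
\]
\item $\|\est_T-\theta_\star\|\lesssim S_T^{-1/2}$, \ $\Rb_T+S_T+T\|\Kb_T-K_\star\|^2\lesssim N_T$, \ and \ $|R_T-\Rb_T|\lesssim\sqrt T$.
\end{enumerate}
\end{lemma}

\subsection{Upper Bound for $n\ge2$}

By Lemmas~\ref{lem:guard} and~\ref{lem:good}(iv), Theorem~\ref{thm:upper} reduces to a lower bound on the information $S_T$.

\begin{restated}[Theorem~\ref{thm:upper} restated]
Let $n\ge2$. Almost surely on $\G$, $S_T\gtrsim T^{1/3}$. Consequently $\est_\infty=\theta_\star$ and $N_T\lesssim T^{2/3}$.
\end{restated}

Partition $[T,2T)$ into $J$ blocks with lengths between $L$ and $2L$. Let $\Lambda=\sum_I\nu_I$, where the sum is over the blocks. Then $\sum_{T\le t<2T}|\nu_t|\lesssim\Lambda$. At least half of the blocks have $\nu_I\le2\Lambda/J$, and we call these \emph{quiet}. By Lemma~\ref{lem:good}(iii),
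\begin{equation}\label{eq:quiet}
\|D_t\|\lesssim(\Lambda+1)/T\qquad\text{in every quiet block.}
\end{equation}
We bound $\Lambda$ from both sides, applying the occupation lemma to a different martingale each time.

\begin{lemma}\label{lem:excite}
Almost surely on $\G$, $\Lambda\gtrsim\sqrt T$.
\end{lemma}

\begin{proof}
Let $W_t=m_t\wedge\Kb_t$. By Lemma~\ref{lem:lq}(iii),
\[
W_t=\hat\phi_t\wedge\Kb_t=-\hat\phi_t\wedge D_t=O(\|D_t\|).
\]
On the other hand, \eqref{eq:slow} and $\|h_t\|\lesssim1/t$ give
\[
W_{t+1}-W_t=f_t\xi_{t+1}+\Ot(|\nu_t|/t),\qquad f_t=\rho_t\,h_t\wedge\Kb_{t+1}.
\]
The coefficient $f_t$ is $\F_t$-measurable and $|f_t|\lesssim1/t$. Let $Y_t=\sum_{s<t}f_s\xi_{s+1}$. For $t\in[T,2T)$ we have $Y_t-Y_T=W_t-W_T+\Ot(\Lambda/T)$. By \eqref{eq:quiet} there is therefore a width $\varepsilon\lesssim(\Lambda+1)/T$, which we take to be at least $1/T$, such that in all quiet blocks
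\[
|Y_t-(Y_T-W_T)|\le\varepsilon\qquad\text{and}\qquad|f_t|\le\varepsilon .
\]
Next, $tf_t/\rho_t=(\Gamma^{-1}x_t)\wedge K_\infty+o(\|x_t\|)$. The first term is a nonzero linear form in $x_t$, by Lemma~\ref{lem:lq}(iv). Since $\rho_t\ge1$, Lemma~\ref{lem:good}(iii) gives $\sum_{t\in I}f_t^2\gtrsim|I|/T^2$ for every block. Summing over the quiet blocks and applying Lemma~\ref{lem:occ} on $[T,2T)$,
\[
\frac1T\lesssim\frac{\varepsilon}{\sqrt T}\lesssim\frac{\Lambda+1}{T^{3/2}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:spend}
Almost surely on $\G$, $\Lambda\lesssim S_{2T}^{3/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:slow} and Lemma~\ref{lem:noise}, the vectors $m_t$ and $\Kb_t$ vary over $[T,2T]$ by $\Ot(\Lambda/T+T^{-1/2})$. This is $\Ot(\Lambda/T)$ by Lemma~\ref{lem:excite}. At the limit of $(m_t,\Kb_t,\hat b_t)$ we have $\partial_b\Phi=v\ne0$. So \eqref{eq:greedy} gives, for $t,t'\in[T,2T]$,
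\[
|\hat b_t-\hat b_{t'}|=O\big(\|D_t-D_{t'}\|+\|m_t-m_{t'}\|+\|\Kb_t-\Kb_{t'}\|\big).
\]
Fix $t'$ in a quiet block. By \eqref{eq:quiet} and Lemma~\ref{lem:good}(iii),
\begin{equation}\label{eq:strip}
|\hat b_t-\hat b_{t'}|\lesssim\nu_I+\Lambda/T\qquad\text{for every block $I$ and every $t\in I$.}
\end{equation}

In each block mark one round with $|\nu_t|=\nu_I$. Blocks with $\nu_I<\Lambda/(2J)$ contribute at most half of $\Lambda$. Sort the other marked rounds by the dyadic scales of $|\nu_t|$ and $S_t$. There are $O(\log^2T)$ classes. Hence there are $\varepsilon\ge\Lambda/(4T)$, $s\ge\lambda$ and a set $\mathcal T$ of marked rounds such that
\[
|\mathcal T|\,\varepsilon\gtrsim\Lambda,\qquad\text{and}\qquad \varepsilon\le|\nu_t|<2\varepsilon,\quad s\le S_t<2s\quad\text{for all }t\in\mathcal T .
\]
For $t\in\mathcal T$ we have $\varepsilon/s\lesssim|\beta_t|\lesssim\varepsilon$, and \eqref{eq:strip} gives $|\hat b_t-\hat b_{t'}|\lesssim\varepsilon$. The rounds of $[T,2T)$ with $s\le S_t<2s$ form an interval, on which $\sum\beta_t^2\le1/s$ by \eqref{eq:info}. Lemma~\ref{lem:occ}, applied to the martingale $\hat b_t$ with width $\Ot(\varepsilon)$, gives
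\[
|\mathcal T|\,\frac{\varepsilon^2}{s^2}\lesssim\frac{\varepsilon}{\sqrt s}.
\]
Thus $\Lambda\lesssim|\mathcal T|\,\varepsilon\lesssim s^{3/2}\le S_{2T}^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The two lemmas give $S_{2T}^{3/2}\gtrsim\sqrt T$, and $S_t$ is nondecreasing.
\end{proof}

\subsection{Lower Bound for $n\ge2$}\label{sec:lower}

All statements in this subsection hold almost surely on $\G$, where we now know that $\est_\infty=\theta_\star$.

\begin{restated}[Theorem~\ref{thm:lower} restated]
Let $n\ge2$. Then $\Rb_T\gtrsim\sqrt T$. Along one infinite sequence of times, $S_T\lesssim T^{1/3}$ and $\Rb_T\gtrsim T^{2/3}$. Along another, $\Rb_T\lesssim\sqrt T$.
\end{restated}

Let $E_t=\sqrt{N_tS_t}$. This sequence is nondecreasing, and $E_t\ge\sqrt t$. Fix a coordinate $i$ with $e_i^T\Gamma v\ne0$, and put $\zeta_t=e_i^TX_tD_t$. The first lemma says that $tD_t$ is one-dimensional above the scale $E_t$.

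\begin{lemma}\label{lem:align}
$t\|D_t\|\lesssim|\zeta_t|+E_t$.
\end{lemma}

By \eqref{eq:greedy}, $\zeta_t$ is nearly a martingale. A scalar martingale can increase a concave function of its absolute value, on average, only near the origin. There its steps are small, by Lemma~\ref{lem:align}. This limits the rate of learning.

\begin{lemma}\label{lem:budget}
$\displaystyle \frac1{S_T}-\frac1{S_{2T}}\lesssim\frac1{T^2}\Big(E_{2T}+\sum_{t\le2T}\frac{E_t}{S_t^2}\Big)^2$.
\end{lemma}

The last lemma turns missing information into regret.

\begin{lemma}\label{lem:anti}
Along powers of two, $\|\Kb_T-K_\star\|\gtrsim S_T^{-1/2}$. Along all integers, $\Rb_T\gtrsim S_T+T/S_T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:anti} gives $\Rb_T\gtrsim\sqrt T$.

\emph{Choice of times.} We use the classical device of P\'olya peaks. We claim that infinitely many $T$ satisfy
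\begin{equation}\label{eq:peak}
S_t\ge S_T\min\{(t/T)^{0.6},(t/T)^{0.3}\}\qquad\text{for all }t\ge1 .
\end{equation}
First, $\liminf S_t/t^{0.6}=0$, since otherwise $S_t\lesssim N_t=O(t^{0.4})$, a contradiction. So there are arbitrarily large $t_0$ that minimize $S_t/t^{0.6}$ over $t\le t_0$. Since $S_t\gtrsim t^{1/3}$, some $T\ge t_0$ minimizes $S_t/t^{0.3}$ over $t\ge t_0$. Then \eqref{eq:peak} is immediate for $t\ge t_0$. For $t<t_0$ we have $S_t\ge S_T(t_0/T)^{0.3}(t/t_0)^{0.6}\ge S_T(t/T)^{0.6}$.

\emph{Large regret.} Take such a $T$ and write $s=S_T$. By \eqref{eq:peak},
\[
N_t=O(T/s)\cdot\max\{(t/T)^{0.4},(t/T)^{0.7}\}.
\]
Since $S_t\lesssim N_t$, we get $s\lesssim\sqrt T$ and $E_t\lesssim N_t$. Also $E_\tau/S_\tau^2=N_\tau^{1/2}S_\tau^{-3/2}$ is at most $O(\sqrt T/s^2)$ times $(\tau/T)^{-0.7}$ for $\tau\le T$, and times $(\tau/T)^{-0.1}$ for $\tau\ge T$. Hence, for $t\ge T$,
\[
E_t+\sum_{\tau\le t}\frac{E_\tau}{S_\tau^2}\le\frac{T^{3/2}}{s^2}\,(t/T)^{0.9}\log^ct .
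\]
Sum Lemma~\ref{lem:budget} over $T,2T,4T,\dots$ and use $S_t\to\infty$:
\[
\frac1s\le\frac T{s^4}\sum_{j\ge0}2^{-0.2j}\log^c(2^jT)\lesssim\frac T{s^4}.
\]
Thus $S_T\lesssim T^{1/3}$, and Lemma~\ref{lem:anti} gives $\Rb_T\gtrsim T^{2/3}$.

\emph{Small regret.} Round such a $T$ down to a power of two, which preserves $S_T\lesssim T^{1/3}$. By \eqref{eq:slow}, \eqref{eq:info} and Cauchy--Schwarz, $\|\Kb_t-\Kb_{t/2}\|\lesssim\sqrt{S_t/t}$. Let $t_j=2^jT$. Since $\Kb_t\to K_\star$, Lemma~\ref{lem:anti} gives
\[
S_T^{-1/2}\lesssim\|\Kb_T-K_\star\|\le\sum_{j\ge1}\sqrt{S_{t_j}/t_j}\,\log^ct_j .
\]
As $\sum_j\log^{-2}t_j\le1$ for large $T$, some $t=t_j$ satisfies $t/S_T\lesssim S_t$, with logarithmic factors in $t$. For this $t$,
\[
N_t\le N_T+t/S_T\lesssim T^{2/3}+t/S_T\lesssim t/S_T\lesssim S_t .
\]
At time $t'=t+\lceil S_t^2\rceil$ we obtain $\Rb_{t'}\lesssim N_{t'}\le N_t+\lceil S_t^2\rceil/S_t\lesssim S_t\le\sqrt{t'}$.

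The statements about $R_T$ follow from Lemma~\ref{lem:good}(iv).
\end{proof}

\subsection{Lower Bound for $n=1$}

For $n=1$, both terms of $g_t$ in \eqref{eq:fast} are multiples of the scalar $x_t$. Their effects on the gain cancel at one value of $D_t$, of order $S_t/t$. The regulator is drawn to this value, and stops learning.

\begin{lemma}\label{lem:trap}
Let $n=1$. Almost surely on $\G$, the sequence $S_t$ is bounded.
\end{lemma}

\begin{lemma}\label{lem:necessity}
For any $n$ and any algorithm, almost surely on $\{\Sigma\ne0\}$, $\liminf_T\Rb_T/T>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
The last diagonal entry of $V_t^{-1}$ is $1/S_t$. So $\Sigma\ne0$ almost surely, by Lemmas~\ref{lem:guard} and~\ref{lem:trap}. Now apply Lemmas~\ref{lem:necessity} and~\ref{lem:good}(iv).
\end{proof}

\appendix

\section{Good Event Proofs}\label{app:good}

\subsection{Proof of Lemma~\ref{lem:guard}}

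If there are finitely many tests, then $\mu(\est_t)$ eventually stays above a fixed positive threshold. So $\mu(\est_\infty)>0$ and $\G$ holds.

Suppose there are infinitely many tests, and let $\Delta=\theta_\star-\est_\infty$. By Lemma~\ref{lem:bayes}, $\Delta$ lies in the range of $\Sigma$, so
\[
\pi_t:=\Delta^Tz_t=\sum_{i=1}^n\Delta_{a_i}y_{t+1-i}+\sum_{i=1}^n\Delta_{b_i}u_{t+1-i}\longrightarrow0 .
\]
Let $t$ be the $2n$th round of a test, so that $u_{t-2n+1}=\dots=u_t=0$. By \eqref{eq:plant}, with the true coefficients $a_j$,
\[
\pi_t-\sum_{j=1}^na_j\pi_{t-j}=\sum_{i=1}^n\Delta_{a_i}w_{t-i}.
\]
Tests begin at stopping times. So the vectors $(w_{t-1},\dots,w_{t-n})$ from successive tests are i.i.d.\ standard Gaussian, and they visit every ball infinitely often. This forces $\Delta_{a_i}=0$ for all $i$. In the last $n$ rounds of each test, $\pi_t$ then takes the values $\Delta_{b_1},\dots,\Delta_{b_n}$, so these vanish too. Thus $\mu(\est_t)\to\mu(\theta_\star)>0$ while the threshold tends to zero. The tests must stop, a contradiction. \qed

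\subsection{Proof of Lemma~\ref{lem:good}}

(i) We have $\rho_t^2-1=\rho_tz_t^Tg_t$, so $0\le\rho_t-1\le\|z_t\|\|g_t\|$. Hence $(\rho_t-1)|\xi_{t+1}|\le\|z_t\|\|\est_{t+1}-\est_t\|$. In a greedy round, $x_{t+1}=M(\est_t)x_t+e_1\rho_t\xi_{t+1}$. Therefore
\begin{equation}\label{eq:state}
x_{t+1}=Mx_t+e_1\xi_{t+1}+O(\delta_{\{t\}}\|x_t\|).
\end{equation}
The stable matrix $M$ is a contraction in a suitable norm, $\delta_{\{t\}}\to0$, and $\xi_t=O(\sqrt{\log t})$. This bounds $x_t$, and then $\rho_t$.

(ii) Let $\Xi=\sum_{t\in I}x_tx_t^T$. Take the outer product of \eqref{eq:state} with itself and sum over $I$. By Lemma~\ref{lem:noise} and the chi-squared tail bound, both $\sum_Ix_t\xi_{t+1}$ and $\sum_I(\xi_{t+1}^2-1)$ are $\Ot(\sqrt{|I|})$, uniformly in $I$. So
\[
\Xi-M\Xi M^T=|I|\,e_1e_1^T+\Ot(\sqrt{|I|})+O\big(\delta_I(\|\Xi\|+|I|)\big).
\]
Invert the map $\Xi\mapsto\Xi-M\Xi M^T$, and absorb the term $\delta_I\|\Xi\|$ using $\delta_I\to0$. This is the first claim, and summing it over dyadic intervals gives $X_t/t\to\Gamma\succ0$. Next,
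\[
\Kb_t-K_\infty=X_t^{-1}\Big(\sum_{s<t}x_s(u_s-K_\infty^Tx_s)-\lambda K_\infty\Big)\to0,
\]
because $u_s-K_\infty^Tx_s=o(\|x_s\|)$. So $D_t\to0$, and $S_t\le\lambda+\sum_{s<t}\nu_s^2=o(t)$.

(iii) The increment bound follows from \eqref{eq:slow} and \eqref{eq:fast}, since $\K$ is Lipschitz near $\est_\infty$. The bounds on the Gram matrix follow from (ii) if the exponent in $L$ is large enough. For $t\in I^+$ and $s\in I$,
\[
|D_t^Tx_s|\le|\nu_s|+\|D_t-D_s\|\|x_s\|\lesssim\nu_I+1/T .
\]
Square this, sum over $s\in I$, and use the lower bound on the Gram matrix.

(iv) The variable $\|\est_T-\theta_\star\|_{V_T}^2$ is chi-squared with $2n$ degrees of freedom. So it is $O(\log T)$ by the Borel--Cantelli lemma. By (ii), $\|V_T^{-1}\|=O(1/T+1/S_T)=O(1/S_T)$. This proves the first bound.

It follows that $\|K_t-K_\star\|\lesssim S_t^{-1/2}$: this is trivial if $S_t$ is bounded, and otherwise $\est_t\to\theta_\star$. Hence $\Rb_T\lesssim N_T$, and \eqref{eq:pyth} bounds the other two terms. Finally, with $A,B,P$ evaluated at $\theta_\star$, we have $J_\star=P_{11}$ and
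\[
c_t-J_\star=H_\star(u_t-K_\star^Tx_t)^2+x_t^TPx_t-x_{t+1}^TPx_{t+1}+2w_te_1^TP(Ax_t+Bu_t)+P_{11}(w_t^2-1).
\]
The two quadratic forms telescope. The last two terms sum to $\Ot(\sqrt T)$, by the bounds used in (ii), applied to $w_t$ conditionally on $\theta_\star$. \qed

\section{Lower Bound Proofs}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:align}}

Let $\omega_t=\sqrt{N_t/t}\ge S_t^{-1/2}$ and $m_\star=\phi_\star+b_\star K_\star$. Lemma~\ref{lem:good}(iv), and part (ii) summed over dyadic intervals, give
\begin{equation}\label{eq:omega}
\|\est_t-\theta_\star\|+\|\Kb_t-K_\star\|+\|m_t-m_\star\|+\|D_t\|+\|X_t/t-\Gamma\|\lesssim\omega_t .
\end{equation}
Part (iii), applied to the $L$ rounds before each time $s$, gives together with \eqref{eq:info}
\begin{equation}\label{eq:Dsum}
\sum_{s\le t}\|D_s\|^2\lesssim S_t .
\end{equation}
Here and below, sums start at a fixed large time.

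\emph{Removing the fast variable.} By Lemma~\ref{lem:lq}(ii), the $n$th coordinate $\Phi_n$ of $\Phi$ has $\partial_b\Phi_n\ne0$ at $(m_\star,K_\star,b_\star)$. So near this point the equation $\Phi_n(m,k,b)=0$ has an analytic solution $b=b^\circ(m,k)$. Put
\[
G(m,k)=\Phi(m,k,b^\circ(m,k)),\qquad G_t=G(m_t,\Kb_t),\qquad \eta_t=\hat b_t-b^\circ(m_t,\Kb_t).
\]
By \eqref{eq:greedy} and \eqref{eq:omega},
\begin{equation}\label{eq:split}
D_t=G_t+(v+\Ot(\omega_t))\,\eta_t .
\end{equation}
The $n$th coordinate of $G_t$ is zero, so $|\eta_t|=O(\|D_t\|)$. Also $\zeta_t=t(e_i^T\Gamma v+o(1))\eta_t+O(t\|G_t\|)$. It therefore suffices to prove that $t\|G_t\|\lesssim E_t$.

Let $\Pi=I-ve_n^T/(e_n^Tv)$. Then $\Pi v=0$ and $\Pi G_t=G_t$, so \eqref{eq:split} gives
\begin{equation}\label{eq:proj}
G_t=\Pi D_t+\Ot(\omega_t\|D_t\|).
\end{equation}
The differential of $G$ at $(m_t,\Kb_t)$ is $dG=\Pi_t\big(\partial_\phi\K\,(dm-b^\circ dk)-dk\big)$, where $\Pi_t=I-\partial_b\Phi\,e_n^T/\partial_b\Phi_n$ and all derivatives are taken at $b=b^\circ$. By \eqref{eq:omega}, $\Pi_t=\Pi+\Ot(\omega_t)$. Inserting the increments \eqref{eq:slow},
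\[
G_{t+1}-G_t=\Pi_t\big(\partial_\phi\K\,h_t(\eta_t\nu_t+\rho_t\xi_{t+1})-h_t\nu_t\big)+\Ot(t^{-2}).
\]
We have $(t+1)h_t=(\Gamma^{-1}+\Ot(\omega_t))x_t$, $\nu_t=x_t^TD_t$ and $|\eta_t\nu_t|\lesssim\omega_t\|D_t\|$. With \eqref{eq:proj}, this yields
\begin{equation}\label{eq:G}
(t+1)G_{t+1}-tG_t=f_t\xi_{t+1}-\Pi\Gamma^{-1}(x_tx_t^T-\Gamma)D_t+\Ot(\omega_t\|D_t\|+1/t),
\end{equation}
where $f_t=(t+1)\rho_t\Pi_t\,\partial_\phi\K\,h_t$ is adapted and $\|f_t\|\lesssim1$.

\emph{Summation.} Sum \eqref{eq:G} up to time $t$. The first term contributes $\Ot(\sqrt t)$ by Lemma~\ref{lem:noise}. The last contributes $\Ot(E_t)$, by Cauchy--Schwarz, \eqref{eq:Dsum} and $\sum_{s\le t}\omega_s^2\lesssim N_t$.

For the middle term, fix a power of two $T\le t$. Cut $[T,\min\{2T,t\})$ into blocks of length $\lfloor S_T\rfloor$ and at most one shorter block. Within a block, the partial sums of $x_sx_s^T-\Gamma$ are $\Ot(\sqrt{S_T})$, by Lemma~\ref{lem:good}(ii) and (iv). Summation by parts and Lemma~\ref{lem:good}(iii) give
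\[
\Big\|\sum_{s\in I}(x_sx_s^T-\Gamma)D_s\Big\|\lesssim\sqrt{S_T}\,\Big(\min_{s\in I}\|D_s\|+\sum_{s\in I}\Big(\frac{\|D_s\|}{S_T}+\frac1T\Big)\Big).
\]
For a full block, bound the minimum by the average. The short block contributes $\Ot(\sqrt{S_T})$. By \eqref{eq:Dsum} and $T/S_T\le N_T$, the total over these blocks is
\[
\lesssim S_T^{-1/2}\!\!\sum_{T\le s<\min\{2T,t\}}\!\!\|D_s\|+\sqrt{S_T}\ \lesssim\ \sqrt{TS_t/S_T}+\sqrt{S_T}\ \lesssim\ E_t .
\]
There are $O(\log t)$ values of $T$, so $t\|G_t\|\lesssim E_t$. \qed

\subsection{Proof of Lemma~\ref{lem:budget}}

Let $q_t=e_i^TX_{t+1}\,d\K(\est_t)g_t$, which is $\F_t$-measurable. By \eqref{eq:fast},
\begin{equation}\label{eq:q}
q_t=t\,(e_i^T\Gamma v+o(1))\,\beta_t+\Ot(1).
\end{equation}
In particular $t\|g_t\|^2\lesssim(q_t^2+1)/t$. So \eqref{eq:greedy} and Taylor's formula give
\[
\zeta_{t+1}-\zeta_t=q_t\xi_{t+1}+\Ot\big((q_t^2+1)/t\big).
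\]
Let $U_t=(\zeta_t^2+E_t^2)^{1/2}$. We have $S_t\lesssim E_t\lesssim N_t\lesssim t^{2/3}$. Hence Lemma~\ref{lem:align} and \eqref{eq:omega} give
\begin{equation}\label{eq:sizes}
|q_t|\lesssim U_t/S_t\lesssim t^{-1/3}U_t,\qquad \sqrt t\le U_t\lesssim t^{5/6}.
\end{equation}

Consider the potential $\psi(\zeta,E)=U/\log U$, where $U=(\zeta^2+E^2)^{1/2}$. For large $U$, differentiation gives
\[
|\partial_\zeta\psi|\le1,\qquad 0\le\partial_E\psi\le1,\qquad \partial_\zeta^2\psi\le-\frac1{2U\log^2U}+\frac{2E^2}{U^3},
\]
as well as $\partial_\zeta^2\psi=O(1/U)$ and $\partial_\zeta^3\psi=O(1/U^2)$. Write $\psi_t=\psi(\zeta_t,E_t)$. With derivatives taken at $(\zeta_t,E_t)$, define
\[
\chi_{t+1}=\partial_\zeta\psi\cdot q_t\xi_{t+1}+\tfrac12\,\partial_\zeta^2\psi\cdot q_t^2(\xi_{t+1}^2-1),\qquad\text{so that }\E[\chi_{t+1}\mid\F_t]=0 .
\]
Expand $\psi$ to second order in $\zeta$. By \eqref{eq:sizes}, the remainders are $\Ot(q_t^2/t+|q_t|^3/U_t^2+1/t)$, which is $\Ot(t^{-1/6}q_t^2/U_t+1/t)$. Also $E_t^2q_t^2/U_t^3\lesssim E_t/S_t^2$. So for all large $t$,
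\[
\psi_{t+1}\le\psi_t+\chi_{t+1}-\frac{q_t^2}{8U_t\log^2t}+p_t,\qquad p_t=E_{t+1}-E_t+\Big(\frac{E_t}{S_t^2}+\frac1t\Big)\log^ct .
\]
Note that $p_t$ is $\F_t$-measurable, because $S_{t+1}$ is. Put
\[
Y_t=\psi_t+\sum_{2\le s<t}\frac{q_s^2}{8U_s\log^2s},\qquad \widetilde Y_{t+1}=Y_t+\max\{\chi_{t+1},-\psi_t\}+p_t\ \ge0 .
\]
Then $Y_{t+1}\le\widetilde Y_{t+1}$ for large $t$. By \eqref{eq:sizes}, $\chi_{t+1}<-\psi_t$ requires $|\xi_{t+1}|\ge t^{0.1}$. The Gaussian tail bound then gives $\E[\widetilde Y_{t+1}\mid\F_t]\le Y_t+p_t+1/t$ for large $t$. By Lemma~\ref{lem:comp},
\[
Y_t\lesssim\Omega_t:=E_t+\sum_{s\le t}E_s/S_s^2 .
\]
So both $\max_{s\le t}U_s$ and $\sum_{s<t}q_s^2/U_s$ are $\Ot(\Omega_t)$, and therefore $\sum_{s<t}q_s^2\lesssim\Omega_t^2$. By \eqref{eq:info}, \eqref{eq:q} and $\Omega_t\ge\sqrt t$,
\[
\frac1{S_T}-\frac1{S_{2T}}=\sum_{T\le t<2T}\beta_t^2\lesssim\frac{\Omega_{2T}^2+T}{T^2}\lesssim\frac{\Omega_{2T}^2}{T^2}.
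\]
\qed

\subsection{Proof of Lemma~\ref{lem:anti}}

Let $\mathcal B$ be a ball of pairs $(\theta,k)$, with rational center and radius, on which $\theta$ is stabilizable and $|e_n^Td\K(\theta)(-k,1)|\ge\kappa$ for some $\kappa>0$. By Lemma~\ref{lem:lq}(ii), some such ball contains $(\theta_\star,\Kb_T)$ for all large $T$.

Condition on $\F_T$ and on $\phi_\star+b_\star\Kb_T$. Then $\theta_\star$ ranges over a line with direction $(-\Kb_T,1)$, parametrized by $b_\star\sim\mathcal N(\hat b_T,1/S_T)$. The values of $b_\star$ for which $(\theta_\star,\Kb_T)\in\mathcal B$ form an interval. On it, $e_n^T\K(\theta_\star)$ is monotone with slope at least $\kappa$ in absolute value. Hence
\[
\mathbb P\Big((\theta_\star,\Kb_T)\in\mathcal B,\ \|K_\star-\Kb_T\|\le\frac1{\sqrt{S_T}\log^2T}\Big)\le\frac1{\kappa\log^2T}.
\]
This is summable over powers of two, which proves the first claim. By \eqref{eq:pyth}, $\Rb_T\gtrsim S_T$ for all $T$, and $\Rb_T\gtrsim T/S_T$ for powers of two. The latter extends to all $T$, because $\Rb_T$ and $S_T$ are nondecreasing. \qed

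\subsection{Proof of Lemma~\ref{lem:trap}}

We derive a contradiction on $\G\cap\{S_t\to\infty\}$. On this event $\est_\infty=\theta_\star$, so $v\ne0$.

\emph{A multiplicative recursion.} Near $(\theta_\star,K_\star)$ define $\ell(\theta,k)=\partial_\phi\K(\theta)\big/\big(d\K(\theta)(-k,1)\big)$. Put
\[
\ell_t=\ell(\est_t,\Kb_t),\qquad v_t=d\K(\est_t)(-\Kb_t,1),\qquad Z_t=X_tD_t+\ell_tS_t .
\]
Then $v_t\to v$ and $Z_t=o(t)$. By \eqref{eq:fast},
\[
d\K(\est_t)g_t=\frac{v_tx_tZ_t}{X_tS_t\rho_t},\qquad \|g_t\|=O\Big(\frac{|x_t|\,(|Z_t|+S_t)}{tS_t\rho_t}\Big).
\]
By \eqref{eq:greedy}, $Z_{t+1}-Z_t=X_{t+1}(K_{t+1}-K_t)+S_t(\ell_{t+1}-\ell_t)+\ell_{t+1}(S_{t+1}-S_t)$. Taylor's formula turns this into
\[
Z_{t+1}-Z_t=\Big(\frac{X_{t+1}v_tx_tZ_t}{X_tS_t\rho_t}+S_t\nabla_\theta\ell^Tg_t\Big)\xi_{t+1}+O(t\|g_t\|^2\xi_{t+1}^2)+\Ot(S_t/t)+O(S_{t+1}-S_t).
\]
Define the adapted coefficient
\[
\alpha_t=\frac{X_{t+1}v_tx_t}{X_tS_t\rho_t}+\operatorname{sign}(Z_t)\frac{S_t\nabla_\theta\ell^Tg_t}{|Z_t|+S_t}=(v+o(1))\frac{x_t}{S_t\rho_t},
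\]
where the second equality uses $S_t=o(t)$. The coefficient of $\xi_{t+1}$ above is $\alpha_tZ_t+\Ot(S_t/t)$. Also $t\|g_t\|^2=o(\alpha_t^2|Z_t|)+\Ot(1/t)$. So $W_t=|Z_t|/S_t$ satisfies, for large $t$,
\[
W_{t+1}\le\Psi_{t+1}W_t+\varepsilon_t,\qquad \Psi_{t+1}=|1+\alpha_t\xi_{t+1}|+0.01\,\alpha_t^2\xi_{t+1}^2,
\]
where $\varepsilon_t=\big(1/t+(S_{t+1}-S_t)/S_{t+1}\big)\log^ct$. Note that $\sum_{s\le t}\varepsilon_s\lesssim1$.

\emph{A supermartingale.} Let $\gamma=0.9$. There are absolute constants $C_3,C_4$ such that, for all real $s$,
\[
(|1+s|+0.01s^2)^\gamma\le1+\gamma s-0.036s^2+C_3s^3+C_4s^4 .
\]
This is Taylor's formula for $|s|\le1/2$, and the last term dominates elsewhere. Since $\rho_t^2=1+x_t^2/X_t+\nu_t^2/S_t=1+o(x_t^2)$, there is a rational $\kappa_0>0$ such that, for large $t$,
\begin{equation}\label{eq:moment}
\E[\Psi_{t+1}^\gamma\mid\F_t]\le1+S_t^{-2}\big(-\kappa_0\one\{|x_t|>1\}+O(x_t^4/S_t^2)\big).
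\end{equation}
The sequence $S_t$ may grow very slowly, so we add a weight that absorbs the last term. By Lemma~\ref{lem:good}(i), there is a rational $\sigma<1$ with $|x_{t+1}|\le\sigma|x_t|+|\xi_{t+1}|$ for large $t$. Choose a rational $\kappa_1>0$ such that $\kappa_1(3e^{\sigma s}-e^s/2)\le0.3$ for all $s\ge0$. Put
\[
\pi_t=\kappa_0\big(\one\{|x_t|\le1\}+\kappa_1e^{|x_t|}\big),\qquad \widetilde\pi_{t+1}=\kappa_0\big(\one\{|x_{t+1}|\le1\}+\kappa_1e^{\sigma|x_t|+|\xi_{t+1}|}\big).
\]
Given $\F_t$, the state $x_{t+1}$ is Gaussian with variance at least one. So $\mathbb P(|x_{t+1}|\le1\mid\F_t)\le0.7$. We also have $\E e^{|\xi|}\le3$ and $\Psi_{t+1}^\gamma\le1+O\big((1+x_t^2)(1+\xi_{t+1}^2)/S_t\big)$. Therefore
\[
\E[\Psi_{t+1}^\gamma\widetilde\pi_{t+1}\mid\F_t]\le\kappa_0\big(1+\kappa_1e^{|x_t|}/2\big)+O(e^{|x_t|}/S_t).
\]
Combine this with \eqref{eq:moment} and $S_t\to\infty$. For large $t$,
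\[
\E\big[\Psi_{t+1}^\gamma(1+\widetilde\pi_{t+1}/S_t^2)\mid\F_t\big]\le1+\pi_t/S_t^2 .
\]
Eventually $\pi_{t+1}\le\widetilde\pi_{t+1}=t^{o(1)}$. Since $s\mapsto s^\gamma$ is subadditive, Lemma~\ref{lem:comp} applies with
\[
Y_t=W_t^\gamma(1+\pi_t/S_t^2),\qquad \widetilde Y_{t+1}=W_t^\gamma\Psi_{t+1}^\gamma(1+\widetilde\pi_{t+1}/S_t^2)+p_t,\qquad p_t=t^{0.01}\varepsilon_t^\gamma .
\]
By H\"older's inequality, $\sum_{s\le t}p_s\lesssim t^{0.11}$. Hence $W_t=O(t^{1/8})$.

\emph{Contradiction.} It follows that $|D_t|=O(S_tt^{-7/8})$, and so $\beta_t^2\lesssim t^{-7/4}$. Since $S_t\to\infty$, \eqref{eq:info} gives $1/S_T=\sum_{t\ge T}\beta_t^2\lesssim T^{-3/4}$. Then $T^{3/4}\lesssim S_T\lesssim N_T\lesssim T^{1/4}$, which is impossible. \qed

\subsection{Proof of Lemma~\ref{lem:necessity}}

Suppose that $\Sigma\ne0$ and that $\Rb_T=o(T)$ along a subsequence. Let $z_t^\star$ be the trajectory of the optimal policy under the same noise. The difference $z_t-z_t^\star$ is the output of a stable filter driven by $u_t-K_\star^Tx_t$, so $\sum_{t\le T}\|z_t-z_t^\star\|^2=O(\Rb_T)$. Along the subsequence, $V_T/T$ therefore converges to the stationary covariance of $z_t^\star$. Since $\theta_\star$ is regular, the kernel of this covariance is spanned by $(-K_\star,1)$.

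By Lemma~\ref{lem:bayes}, the range of $\Sigma$ lies in that kernel. So $\Sigma$ has rank one, its range is spanned by an $\F_\infty$-measurable vector $(-k,1)$, and $\K(\theta_\star)=k$. Given $\F_\infty$, the plant $\theta_\star$ is then a nondegenerate Gaussian on a line with direction $(-k,1)$. The points $\theta$ of this line with $\K(\theta)=k$ and $v(\theta)\ne0$ are isolated, because $v(\theta)$ is the derivative of $\K$ along the line. They have conditional probability zero. Since $v(\theta_\star)\ne0$ almost surely, the event we started from is null. \qed

\section{Technical Lemmas}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:lq}}

Let $j\in\{n,d\}$, so that $Ae_j=\phi_je_1$. By \eqref{eq:riccati},
\begin{equation}\label{eq:last}
e_j^TK=-\phi_j\,e_1^TPB/H .
\end{equation}
This proves (iii).

Differentiate the third equation of \eqref{eq:riccati} in the direction $(-K,1)$. There $\dot M=Bv^T$ and $\dot B=e_1$. The terms containing $v$ cancel, by the second equation. This leaves $\dot P=M^T\dot PM$, so $\dot P=0$. Differentiating the second equation now gives $Hv+M^TPe_1=0$. With \eqref{eq:last},
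\[
e_j^Tv=-\frac{\phi_j}{H}\Big(P_{11}-\frac{(e_1^TPB)^2}{r+B^TPB}\Big).
\]
The bracket is positive, by Cauchy--Schwarz, $P_{11}\ge1$ and $r>0$. This proves (ii).

For (iv), suppose that $e_n^TK=e_d^TK=0$. Then $u_{t-1}=K^Tx_{t-1}$ is a linear relation among the coordinates of $x_t$, so $\Gamma$ is singular. At a regular plant, one of these two entries is therefore nonzero. By \eqref{eq:last}, so is the corresponding $\phi_j$, and hence $v\ne0$.

For (i), a plant with $\mathrm{Res}\ne0$ is stabilizable. So $\mu$ is continuous, and positive only at regular plants. The set of stabilizable plants is connected: the path $(\tau^ia_i,\tau^ib_i)_i$, $\tau\in[0,1]$, scales all roots by $\tau$ and joins $\theta$ to $0$. Since $\det\Gamma$ is analytic and $\mathrm{Res}$ is a nonzero polynomial, it remains to find one regular plant.

Take $a_nb_1\ne0$ and $b_2=\dots=b_n=0$. Past inputs are then irrelevant, so $Pe_{n+1}=0$ and the optimal input is a combination of $y_t,\dots,y_{t-n+1}$. By \eqref{eq:last}, the coefficient of $y_{t-n+1}$ is $-a_nb_1P_{11}/H\ne0$. So $x_t$ is an invertible triangular transform of $(y_t,\dots,y_{t-2n+2})$. This vector has a nonsingular covariance, since each output contains fresh noise. \qed

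\subsection{Proof of Lemma~\ref{lem:bayes}}

The statements for finite $t$ are the Gaussian posterior update. The martingale $\est_t=\E[\theta_\star\mid\F_t]$ converges, and so does the decreasing sequence $V_t^{-1}$. Passing to the limit in the conditional characteristic functions gives the law of $\theta_\star$ given $\F_\infty$. Finally, $\Sigma\preceq V_t^{-1}$ implies $\Sigma V_t\Sigma\preceq\Sigma$. Taking traces, $\sum_{s<t}\|\Sigma z_s\|^2\le\operatorname{tr}\Sigma$. \qed

\subsection{Martingale lemmas}

\begin{lemma}\label{lem:noise}
For each $T$, fix a family of polynomially many adapted sequences $(f_t)$. Almost surely, for all large $T$, every member of the family and every interval $I\subseteq[1,2T]$ with $\sum_If_t^2\le T^3$ satisfy
\[
\Big|\sum_{t\in I}f_t\xi_{t+1}\Big|\le\Big(T^{-2}+\sum_{t\in I}f_t^2\Big)^{1/2}\log T .
\]
\end{lemma}

\begin{proof}
For each $s\in\R$, the variable $\exp(s\sum_If_t\xi_{t+1}-\frac{s^2}2\sum_If_t^2)$ has mean one. So for fixed $\sigma>0$, the event that $\sum_If_t^2\le4\sigma^2$ and $|\sum_If_t\xi_{t+1}|>\sigma\log T$ has probability at most $2e^{-(\log T)^2/8}$. Take a union bound over the family, the intervals, and the values $\sigma=2^j/T\le T^2$. Then apply the Borel--Cantelli lemma.
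\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:occ}]
Let $\sigma=(T^{-2}+\sum_If_t^2)^{1/2}$. The claim is trivial if $\varepsilon\ge\sigma$, so let $\varepsilon<\sigma$. On the event considered, $\sigma$ and $Y_t$ are bounded. After enlarging $\varepsilon$ by a factor of at most $3$, we may therefore assume that $y$ and $\varepsilon$ are multiples of $1/T$ in $[-T,T]$. This leaves polynomially many choices.

Let $\iota_t$ be the indicator in the statement. Let $\varphi$ be a convex function whose derivative at $s$ is $(s-y)/(2\varepsilon)$ clipped to $[-1,1]$. The remainder
\[
\varphi(Y_{t+1})-\varphi(Y_t)-\varphi'(Y_t)f_t\xi_{t+1}
\]
is always nonnegative. It equals $f_t^2\xi_{t+1}^2/(4\varepsilon)$ when $\iota_t=1$ and $|\xi_{t+1}|\le1$. Sum over $I$, use that $\varphi$ is $1$-Lipschitz, and apply Lemma~\ref{lem:noise} to $f_t$ and to $\varphi'(Y_t)f_t$. This gives
\[
\sum_{t\in I}\chi_t\le\frac{8\sigma\log T}{\varepsilon},\qquad\text{where}\quad\chi_t=\varepsilon^{-2}\iota_tf_t^2\xi_{t+1}^2\one\{|\xi_{t+1}|\le1\}\in[0,1].
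\]
Let $\bar\chi_t=\E[\chi_t\mid\F_t]$, which is a fixed positive multiple of $\varepsilon^{-2}\iota_tf_t^2$. Since $e^{-s}\le1-s/2$ on $[0,1]$, the variable $\exp\sum_I(\bar\chi_t/2-\chi_t)$ has mean at most one. By Markov's inequality, a union bound and the Borel--Cantelli lemma, $\sum_I\bar\chi_t\le2\sum_I\chi_t+2\log^2T$ for all choices and all large $T$. Hence $\sum_I\iota_tf_t^2\lesssim\varepsilon\sigma+\varepsilon^2\lesssim\varepsilon\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
The theorem of \citet{robbins} states that if $Z_t,\pi_t\ge0$ are adapted and $\E[Z_{t+1}\mid\F_t]\le Z_t+\pi_t$, then $Z_t$ has a finite limit almost surely on $\{\sum\pi_t<\infty\}$.

Fix $t_0$. Let $\tau$ be the first $t\ge t_0$ at which $Y_t>\widetilde Y_t$ or $\E[\widetilde Y_{t+1}\mid\F_t]>Y_t+p_t$. The weights $\kappa_t=Q_t\log^2Q_t$ are nondecreasing and predictable. So for $t_0\le t<\tau$,
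\[
\E[\widetilde Y_{t+1}/\kappa_{t+1}\mid\F_t]\le\widetilde Y_t/\kappa_t+p_t/\kappa_{t+1},\qquad\text{and}\qquad\sum_t\frac{p_t}{\kappa_{t+1}}\le\int_2^\infty\frac{ds}{s\log^2s}<\infty .
\]
Thus $\widetilde Y_t/\kappa_t$, stopped at $\tau$, converges almost surely. On the event in the statement, $\tau=\infty$ for some $t_0$.
\end{proof}

\end{document}
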